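# A classification of minimax rates for effective tensors of coupled periodic media

Claude

*Autonomous unpublished manuscript*

## Abstract

When a periodic scalar conductor is observed through n draws from its conductivity, the effective tensor is as hard to estimate as a quadratic density functional: the root-n rate requires Hölder smoothness $s\ge d/4$. We determine how far this extends to coupled media. The medium has m species on the torus of dimension $d\ge2$, with Hölder densities bounded above and away from zero. It carries N potentials, coupled through a known real-analytic, symmetric positive definite law. We attach to each law an algebraic order 2, 3, 4 or ∞, and find the minimax root mean squared error for the whole effective tensor from labelled samples, up to constants and for every $s>0$. Order 2 gives the quadratic rate. At order ∞ the tensor depends only on the masses of the species. Orders 3 and 4 give two further rates, with root-n thresholds $\max(d/6,\,d/4-1)$ and $\max(d/8,\,d/4-1)$. They require at least three and four species respectively, and we construct both in every dimension $d\ge2$, using many potentials. Thus the threshold $d/4$ can be lowered, and the rate of order 4 is the best possible for a tensor in this model that depends on the microstructure.

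**Keywords.** Effective tensor, homogenization, exact relations, minimax rates, higher-order corrections, moment matching.
**MSC 2020.** Primary 62G05, 62C20. Secondary 35B27, 74Q05.

## 1 Introduction

A periodic medium that consists of several species and carries several coupled potentials has an effective tensor, which is a nonlocal function of the densities of the species. This article finds the minimax error for estimating that tensor from n labelled locations, for every real-analytic, symmetric positive definite constitutive law.

**The questions.** Schubr [15, Theorem 6] treats one species and one potential, with conductivity equal to the sampling density. The minimax rate there is $n^{-\min(1/2,\,4s/(4s+d))}$, the rate of quadratic integral functionals [2, 3]. The lower bound comes from a nonzero quadratic symbol, and the general lower bound [15, Theorem 2] assumes such a symbol. With coupled potentials the quadratic symbol can vanish at every density. This raises three questions. (i) For exactly which laws does the quadratic rate hold? (ii) Can an effective tensor that depends on the microstructure be estimated faster? (iii) If so, how much faster?

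**Answers.** We work in dimension $d\ge2$ with Hölder densities bounded above and away from zero. Theorem 1 gives the rate for the whole tensor in terms of the order of the law, an algebraic invariant defined in Section 2. The quadratic rate holds for all s exactly when some simple laminate has a different effective tensor from the homogeneous medium of the same composition. By Theorem 2, with one or two species this is the case as soon as the tensor depends on more than the masses. This answers (i).

Theorem 2 answers (ii) by constructing laws of order 3 with three species and of order 4 with four. In dimension three at $s=3/8$, the rates of orders 2, 3 and 4 are $n^{-1/3}$, $n^{-9/22}$ and $n^{-1/2}$.

The answer to (iii) is that the list stops at order 4. However many species and potentials are used, a tensor that depends on the microstructure cannot be estimated at the root-n rate below $s=\max(d/8,\,d/4-1)$.

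The classification concerns the whole tensor at known smoothness. An individual entry may be easier to estimate.

**Method.** In suitable coordinates, a law with vanishing quadratic symbol has an effective tensor that is a polynomial in the densities, with alternating coefficients (Section 4). The alternation makes its low-order derivatives small at high frequency, at every density of the class (Section 5). The estimator expands about a pilot, cuts each Taylor term into frequency blocks, and discards the blocks whose size bound is below their noise level (Section 6). The lower bounds compare sign priors of opposite parity. The gap between them is governed by a signed sum over paths through three or four points, which we analyse as the points collide (Section 7).

**Relation to the literature.** The closest statistical results are [15] and the general theorem of Chaubet and Divol [5], which gives the quadratic rate as an upper bound for a class of regular functionals. Our estimator belongs to the family of higher-order corrections [10, 14], with independent groups as in [11]. The pilot and the merging of the highest frequencies in one slot follow [15]. Moment-matching priors are used as in Lepski, Nemirovski and Spokoiny [12]. For $d=1$ and even l, the exponent $\gamma_l(0)$ below is l times their exponent for the $L^l$ norm. There the lower-order derivatives of $\int f^l$ vanish at the single point $f=0$. Here the cancellation has to hold throughout the class.

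The change of coordinates and the series of Section 4 come from the theory of exact relations for composites [9, 13]. Conditions on chains of length three and four also come from that theory [8, 9], and go back to Cohn's theorem on Jordan algebras [6]. Laminates are known not to reproduce all composites: see Milton's use [13, Chapter 31] of Šverák's example [16], Grabovsky's relation that is stable under lamination only [8], and the recent example [4]. The contributions here are the classification of the rates, the matching bounds at orders 3 and 4, and laws that realize these orders.

# Part I. The classification

This part proves Theorem 1. Part II decides which orders occur.

## 2 Setting

Fix $d\ge2$, $m,N\ge1$ and a box $\Omega=[c_-,c_+]^m$ with $0<c_-<1<c_+$. Put $\mathbf 1=(1,\dots,1)$ and fix $B>\|\mathbf 1\|_{C^s}$. Let $\mathcal F_s$ be the set of $f:\mathbb T^d\to\Omega$ with $\sum_i\int f_i=m$ and $\|f\|_{C^s}\le B$. The norm is the Hölder norm, read at integer s as a bound on the derivatives through order s. We observe n independent pairs $(x,i)\in\mathbb T^d\times\{1,\dots,m\}$ with density $f_i(x)/m$.

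A *law* is a real-analytic map L from a neighborhood of Ω to the symmetric positive definite operators on $\mathbb R^{N\times d}$. Its effective tensor is defined by

$$F\cdot L^*(f)F=\min_{v\in H^1(\mathbb T^d;\mathbb R^N)}\int (F+\nabla v)\cdot L(f)(F+\nabla v),$$

and the minimax risk is $\mathcal R_n(s)=\inf_{\widehat L}\sup_{f\in\mathcal F_s}(\mathbb E_f|\widehat L-L^*(f)|^2)^{1/2}$. The conductor of [15] is the case $m=N=1$, $L(f)=fI$. Constants may depend on the law and the class.

**Coordinates.** Conjugate L and $L^*$ by $L(\mathbf 1)^{-1/2}$ and multiply gradients by $L(\mathbf 1)^{1/2}$, so that $L(\mathbf 1)=I$. For $\xi\ne0$ let $G(\xi)$ be the orthogonal projection onto the image of $\{a\otimes\xi:a\in\mathbb R^N\}$ in these coordinates. Put $G_1=G(e_1)$ and

$$W(L)=(L-I)[I+G_1(L-I)]^{-1},\qquad K(t)=W(L(\mathbf 1+t)),\qquad \Lambda(\xi)=G_1-G(\xi).$$

We also write G and Λ for the Fourier multipliers with these symbols, both set to zero at $\xi=0$.

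**Order.** The law is *degenerate* if K is linear and

$$K(u)\Lambda(\xi)K(u)=0\qquad(u\in\mathbb R^m,\ \xi\ne0).\tag{1}$$

For a degenerate law put $\Lambda_t(\xi)=\Lambda(\xi)+\Lambda(\xi)K(t)\Lambda(\xi)$. For $t,u_i\in\mathbb R^m$ consider

$$K(u_1)\Lambda_t(\xi)K(u_2)\Lambda_t(\eta)K(u_3),\tag{2}$$

$$K(u_1)\Lambda(\xi)K(u_2)\Lambda(\eta)K(u_3)\Lambda(\zeta)K(u_4).\tag{3}$$

The *order* k of a law is

- 2 if the law is not degenerate;
- 3 if it is degenerate and (2) is not always symmetric in $(\xi,\eta)$;
- 4 if it is degenerate, (2) is always symmetric, and (3) is not always zero;
- ∞ otherwise.

**Theorem 1 (rates).** *Let $d\ge2$ and $s>0$. For a law of finite order k, $\mathcal R_n(s)\asymp n^{-\gamma}$, where*

$$\gamma=\begin{cases}\min\left\{\dfrac12,\ \dfrac{4s}{4s+d}\right\},&k=2,\\[3mm] \min\left\{\dfrac12,\ \dfrac{9s}{6s+2d},\ \dfrac{4s+2}{4s+d}\right\},&k=3,\\[3mm] \min\left\{\dfrac12,\ \dfrac{16s}{8s+3d},\ \dfrac{4s+2}{4s+d}\right\},&k=4.\end{cases}$$

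*For a law of order ∞, $L^*(f)=L(\int f)$. The risk is then zero if this is constant on $\mathcal F_s$, and of order $n^{-1/2}$ otherwise.*

The third entry of each minimum can be omitted when $s\le1$ or $d\le8$; see the end of Section 6.

**Theorem 2 (occurrence).** *Let $d\ge2$.*

*(a) A law of order $k\in\{3,4\}$ has $m\ge k$. Every nonconstant law with $N=1$ has order 2.*

*(b) For each box Ω and suitable N, there is a rational law of order 3 when $m=3$, and one of order 4 when $m=4$.*

The proofs use the exponents

$$\gamma_l(\beta)=\frac{l(ls+\beta)}{2ls+(l-1)d}.$$

The fractions in Theorem 1 are $\gamma_k(0)$ and $\gamma_2(1)$. Since $1/\gamma_l(0)=2/l+(l-1)d/(l^2s)$, the exponent $\gamma_l(0)$ increases with $l\ge2$. In particular the rate of order 4 is a lower bound for every law of finite order.

## 3 Elliptic estimates

The map W is defined at every positive definite L. Indeed, if $[I+G_1(L-I)]v=0$, then $v=G_1v$ and $G_1Lv=0$, so $v\cdot Lv=0$. Its values are symmetric, and

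$$W(L)-W(L')=[I+(L-I)G_1]^{-1}(L-L')[I+G_1(L'-I)]^{-1}.$$

Hence W is bi-Lipschitz on a compact set $\{cI\le L\le CI\}$ that contains every $L^*(f)$. Moving an estimator to a nearest point of a compact set containing the target at most doubles its error. So $L^*$ has the same minimax rate as

$$\Phi(f)=W(L^*(f)).$$

**Lemma 3.** *For $l\ge1$ and finite exponents with $\sum_i1/q_i<1$, uniformly over $p\in\mathcal F_s$,*

$$|D^l\Phi(p)[g_1,\dots,g_l]|\le C\prod_i\|g_i\|_{q_i}.\tag{4}$$

*Proof.* Let $\mathbf G_pV$ be the gradient field E for which $G(L(p)E-V)=0$. For a uniformly elliptic system in divergence form with continuous coefficients, the gradient is bounded locally in $L^q$, $2\le q<\infty$, by its $L^2$ norm and the $L^q$ norm of the datum. The constant depends on the coefficients only through their bounds and modulus of continuity [7, §7.1]. With the energy estimate and self-adjointness, this bounds $\mathbf G_p$ on $L^q$ for $1<q<\infty$, uniformly in p.

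We have $L^*(p)=\int L(p)-\int L(p)\mathbf G_pL(p)$, and the variation of $\mathbf G_p$ is $-\mathbf G_p\,\delta L\,\mathbf G_p$. Each derivative of $L^*$ is therefore a finite sum of terms $\int M_0\mathbf G_pM_1\cdots\mathbf G_pM_r$. Here each $M_j$ is a derivative of L at $p(x)$ evaluated on some of the $g_i(x)$, and each $g_i$ occurs once. Hölder's inequality gives (4) for $L^*$, and the chain rule gives it for Φ. □

## 4 Exact expansion

Put $b=f-\mathbf 1$, and let Q be the matrix field whose columns are the minimizing fields. Then $Q=I-G((L-I)Q)$ and $\int(L-I)Q=L^*-I$. The field $P=[I+G_1(L-I)]Q$ satisfies $K(b)P=(L-I)Q$. Hence $P=\bar P+\Lambda(K(b)P)$ with $\bar P=I+G_1(L^*-I)$. For $R=P\bar P^{-1}$ this reads $R=I+\Lambda(K(b)R)$ and $\Phi(f)=\int K(b)R$. Iteration gives

$$\Phi(f)=\sum_{r\ge1}\int K(b)(\Lambda K(b))^{r-1},\tag{5}$$

where each operator acts on everything to its right. The series converges for small $\|b\|_\infty$, because $\|\Lambda(\xi)\|\le1$.

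**Alternation.** Let the law be degenerate, and let $\mathcal A_t$ be the span of the matrices $\Lambda_t(\xi)$. Polarizing (1) gives

$$K(u)AK(v)=-K(v)AK(u)\tag{6}$$

for $A\in\mathcal A_0$. So the *chain* $K(u_1)A_1K(u_2)\cdots A_{r-1}K(u_r)$ is alternating in $u_1,\dots,u_r$. It follows that $K(u)\Lambda_t(\xi)K(u)=0$, so (6) and the alternation also hold for matrices in $\mathcal A_t$.

Chains of length $r>m$ vanish. Expanding b and Λ in bases shows that the iteration above terminates. Thus for a degenerate law, (5) holds on all of $\mathcal F_s$ and Φ is a polynomial of degree at most m.

**Expansion about a density.** For $p=\mathbf 1+b$ put $\mathbf\Lambda_p=\sum_{r\ge0}\Lambda(K(b)\Lambda)^r$ and $R=\sum_{r\ge0}(\Lambda K(b))^rI$. Sorting (5) by the number of factors $\delta=K(b+a)-K(b)$ gives

$$\Phi(p+a)-\Phi(p)=\sum_{l\ge1}\int R^\top\delta\,(\mathbf\Lambda_p\delta)^{l-1}R.\tag{7}$$

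This holds for degenerate laws, and for every law when a and b are small. For any law and small t we put $\Lambda_t(\xi)=\sum_{r\ge0}\Lambda(\xi)(K(t)\Lambda(\xi))^r$. By (1) this agrees with the earlier definition.

**Infinite order.** Write $\Lambda=\sum_a\lambda_aA_a$, with a basis $A_a$ of $\mathcal A_0$ and self-adjoint scalar multipliers $\lambda_a$, and put $K_i=K(e_i)$. The quadratic term of (5) is $\sum K_iA_aK_j\int b_i\lambda_ab_j$, which vanishes by (6). The cubic term is

$$\sum K_iA_aK_jA_cK_l\int(\lambda_ab_i)\,b_j\,(\lambda_cb_l).$$

At order ∞ its coefficient changes sign under $(i,a)\leftrightarrow(l,c)$, so it vanishes too. The later terms vanish because (3) does. Hence $\Phi(f)=K(\int b)$, that is, $L^*(f)=L(\int f)$. The label frequencies estimate this at the root-n rate.

**Laminates.** Let $W_\xi$ be W with $G(\xi)$ in place of $G_1$, so that $W_\xi(L(\mathbf 1+t))=K(t)[I-\Lambda(\xi)K(t)]^{-1}$. Suppose an Ω-valued f, of any mass, depends only on $\xi\cdot x$ with $\xi\in\mathbb Z^d$. The derivation of (5), with ξ in place of $e_1$, gives $R=I$ and $W_\xi(L^*)=\int W_\xi(L(f))$. So $L^*(f)=L(\int f)$ for all such laminates exactly when every $W_\xi\circ L$ is affine. This is equivalent to degeneracy.

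## 5 Cancellation at high frequency

Let $S_j$ have symbol $\chi(2^{-j}\xi)$, where χ is smooth and even, equal to one for $|\xi|\le2$ and zero for $|\xi|\ge4$. Put $\Delta_j=S_j-S_{j-1}$ and $\beta_0=\min(s,1)$.

**Lemma 4.** *Let $2\le l<k<\infty$, and suppose that $g_1$ and $g_2$ have no frequencies with $|\xi|<2^j$. Then (4) holds with an extra factor $2^{-j\beta}$, uniformly over $p\in\mathcal F_s$. Here $\beta=\beta_0$ if $l=2$, and β is any fixed number in $(0,\beta_0)$ if $l=3$.*

*Proof. Commutators.* Below, λ denotes a scalar multiplier whose symbol is real, even, homogeneous of degree zero and smooth off the origin. It is self-adjoint and bounded on $L^q$ for $1<q<\infty$. Put $[w]_{\beta,q}=\sup_y|y|^{-\beta}\|w(\cdot+y)-w\|_q$. For $1/r=1/q+1/q'<1$,

$$\|[\Delta_j,w]g\|_r+\|[\lambda,w]\Delta_jg\|_r+\|\Delta_j[\lambda,w]g\|_r\le C2^{-j\beta}[w]_{\beta,q'}\|g\|_q.\tag{8}$$

Indeed, $\Delta_j$ and $\lambda\Delta_j$ are convolutions with Schwartz functions dilated to scale $2^{-j}$. The Minkowski and Hölder inequalities bound their commutators with w. The other two terms follow from

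$$[\lambda,w]\Delta_j=[\lambda\Delta_j,w]-\lambda[\Delta_j,w],\qquad \Delta_j[\lambda,w]=[\lambda\Delta_j,w]-[\Delta_j,w]\lambda.$$

Call w *regular* if $\|w\|_q+[w]_{\beta_0,q}\le C_q$ for all finite q. Products and multipliers preserve regularity, so the entries of $b=p-\mathbf 1$ and of R are regular. Call an operator V *smoothing* if, for all $1<r<q<\infty$ and $i\ge1$,

$$\|V\|_{L^q\to L^r}\le C,\qquad \|V\Delta_i\|_{L^q\to L^r}+\|\Delta_iV\|_{L^q\to L^r}\le C2^{-i\beta_0}.$$

By (8), $[\lambda,w]$ is smoothing when w is regular. Composition on either side with a multiplier preserves this property. So does composition with multiplication by a regular function, by the first term of (8). Summing over $i\ge j-1$ shows that a smoothing operator gains $2^{-j\beta_0}$ on $g_1$ and on $g_2$.

*Freezing.* Put $U(g)=\mathbf\Lambda_p(K(g)R)$. By (7),

$$D^2\Phi(p)[g_1,g_2]=\int R^\top K(g_1)U(g_2)+\text{transpose},$$

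$$D^3\Phi(p)[g_1,g_2,g_3]=\sum_{\pi\in\mathfrak S_3}\int U(g_{\pi1})^\top K(g_{\pi2})U(g_{\pi3}).$$

Expand U in bases, and move every scalar factor coming from b or R to the left of all scalar multipliers. The result is

$$U^0(g)(x)=(\Lambda_tK(g))(x)\big|_{t=b(x)}\,R(x).$$

Each move produces a term containing a commutator. Hence $V=U-U^0$ is smoothing.

*Second derivative.* At each point, $R^\top K(g_1)U^0(g_2)$ is a linear combination of matrices $R^\top K(u)AK(v)R$ with $A\in\mathcal A_{b(x)}$. These are skew-symmetric by (6). Only $V(g_2)$ therefore contributes to $D^2\Phi$, and Hölder's inequality proves the claim.

*Third derivative.* Here $k=4$. If U is replaced by $U^0$ throughout, each permutation cancels its reversal pointwise, by alternation and the symmetry of (2) at $t=b(x)$. Replacing $U(g_1)$ and $U(g_2)$ alone costs $C2^{-j\beta_0}\prod\|g_i\|_{q_i}$. What remains is

$$\int\big[U^0(g_1)^\top K(g_2)+U^0(g_2)^\top K(g_1)\big]V(g_3)+\text{transpose}.$$

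By alternation, its entries are linear combinations of the integrals

$$\int w\,\big[(\lambda g_{1,a})\,g_{2,c}-g_{1,a}\,\lambda g_{2,c}\big]=\int g_{1,a}\,[\lambda,w]\,g_{2,c},$$

where w is a regular function times an entry of $V(g_3)$. For $1<r<q_3$ we have $\|w\|_r+2^{i\beta_0}\|\Delta_iw\|_r\le C\|g_3\|_{q_3}$. Bernstein's inequality then gives

$$\|w(\cdot+y)-w\|_r\le C\sum_{i\ge0}\min(1,2^i|y|)\,2^{-i\beta_0}\|g_3\|_{q_3}\le C|y|^\beta\|g_3\|_{q_3}.$$

Take r close to $q_3$, apply (8) to the dyadic pieces of $g_2$, and sum. □

## 6 Block corrections and the upper bound

**Pilot.** Fix $l_*$ with $(l_*+1)s/(2s+d)\ge1/2$ and put $q=2l_*+2$. Split the sample into $l_*+1$ groups of size of order n. Let $\widehat\mu_0,\dots,\widehat\mu_{l_*}$ be their vector-valued empirical measures, scaled to have mean $f\,dx$.

Choose J with $2^J\asymp n^{1/(2s+d)}$. The smoothing bias and Rosenthal's inequality give $\mathbb E\|S_J\widehat\mu_0-f\|_q^q\le C2^{-Jsq}$. From a fixed countable $L^q$-dense subset of $\mathcal F_s$, select p whose $L^q$ distance to $S_J\widehat\mu_0$ is within $1/n$ of the infimum. With $a=f-p$ and $\Xi=1+2^{Js}\|a\|_q$, we have $\mathbb E\,\Xi^q\le C$.

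The class is convex, so Lemma 3 gives

$$\Big|\Phi(f)-\Phi(p)-\sum_{l=1}^{l_*}\frac1{l!}D^l\Phi(p)[a,\dots,a]\Big|\le C\|a\|_q^{l_*+1}.$$

The right side is $O(n^{-1/2})$ in root mean square. Choose $J'$ with $2^{-J's}\asymp1/n$. Replacing a by $S_{J'}a$ in the sum costs $O(1/n)$. Put $\widehat a_i=\widehat\mu_i-p$. The statistic $D\Phi(p)[S_{J'}\widehat a_1]$ estimates the linear term with error $O(n^{-1/2})$, by (4) with exponent 2.

**Blocks.** Fix $2\le l\le l_*$, condition on p, and write $T=D^l\Phi(p)$. If $l\ge k$ or $s\ge d/4$, put $\beta=0$. Otherwise take β from Lemma 4. In both cases $\beta<d/4$.

Put $\Pi_J=S_J$ and $\Pi_j=\Delta_j$ for $J<j\le J'$. Expand $S_{J'}a=\sum_j\Pi_ja$ in each slot. Use the symmetry of T to arrange $j_1\ge\dots\ge j_l$, and then sum over $j_1$. This gives one block

$$T[\Pi'a,\Pi_{j_2}a,\dots,\Pi_{j_l}a]$$

for each $j_2\ge\dots\ge j_l$. Here $\Pi'$ is a combination of $\Pi_{j_2}$ and $S_{J'}-S_{j_2}$ with coefficients at most $l!$.

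Write $j=j_2$ and $\Sigma=j_2+\dots+j_l$. We have $\|\Pi_ia\|_q\le C\Xi2^{-is}$ and $\|\Pi'a\|_q\le C\Xi2^{-js}$. If $j>J$, the first two arguments have no frequencies below $2^j$. Lemmas 3 and 4 then bound the block by

$$C\Xi^l\,2^{-j\beta}\,2^{-s(j+\Sigma)}.\tag{9}$$

**Variance.** Estimate the block by $T[\Pi'\widehat a_1,\Pi_{j_2}\widehat a_2,\dots,\Pi_{j_l}\widehat a_l]$. Write $\widehat a_i=a+\nu_i$. The $\nu_i$ are independent and centered, and $\mathbb E\langle\nu_i,g\rangle^2\le Cn^{-1}\|g\|_2^2$.

The error is a sum of terms in which a nonempty set of slots carries noise. Each term is linear in each noise. Its second moment can therefore only increase when the $\nu_i$ are replaced, one at a time, by independent Gaussian white noises multiplied by $(C/n)^{1/2}$.

Use exponent 2 in the first noisy slot and q in the others, which is allowed because $1/2+(l-1)/q<1$. The slots contribute the following factors.

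- The first noisy slot contributes $Cn^{-1/2}$, since given the other noises the term is a bounded linear functional on $L^2$.
- Each later noisy slot contributes $C(2^{j_id}/n)^{1/2}$, the $L^q$ size of the projected Gaussian noise.
- A slot $i\ge2$ without noise contributes $C\Xi2^{-j_is}$, which is at most $C\Xi(2^{j_id}/n)^{1/2}$ because $j_i\ge J$.
- If the first noisy slot is $i\ge2$, slot 1 contributes $C\Xi2^{-js}$, which has the same bound $C\Xi(2^{j_id}/n)^{1/2}$.

For $j>J$ the conditional root mean squared error is thus at most

$$C\Xi^l\,2^{-j\beta}\,n^{-l/2}2^{d\Sigma/2}.\tag{10}$$

The single block with $j=J$ satisfies (10) with $\beta=0$, so its error is at most $C\Xi^ln^{-1/2}$. We always estimate this block. We estimate any other block if $n^{-l/2}2^{d\Sigma/2}\le2^{-s(j+\Sigma)}$, and otherwise replace it by zero.

**Rates.** Put $\varrho=\sum_{i\ge3}(j-j_i)$, so that $\Sigma=(l-1)j-\varrho$. Apart from the factor $C\Xi^l$, the error of a block with $j>J$ is at most

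$$\min\Big\{2^{-(ls+\beta)j+s\varrho},\ \ n^{-l/2}2^{((l-1)d/2-\beta)j-d\varrho/2}\Big\}.$$

Fix the differences $j-j_i$. The first entry decreases geometrically in j and the second increases geometrically. The sum over j is therefore at most a constant times their common value at the crossing point. That value is

$$n^{-\gamma_l(\beta)}\,2^{-c\varrho},\qquad c=\frac{sd+\beta d+2s\beta}{2ls+(l-1)d}>0.$$

The sum over the differences converges, and $\mathbb E\,\Xi^{2l}\le C$. So the term of degree l is estimated with error $O(n^{-1/2}+n^{-\gamma_l(\beta)})$.

If $s\ge d/4$, every $\gamma_l(0)$ is at least $1/2$. Otherwise the terms with $l\ge k$ have exponent at least $\gamma_k(0)$, which settles $k=2$. For $k\ge3$ the quadratic term has exponent $\gamma_2(\beta_0)$. For $k=4$ the cubic term does better once β is close to $\beta_0$, because $\gamma_3(\beta_0)-\gamma_2(\beta_0)$ has the sign of $12s^2+(s-\beta_0)d>0$.

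For $s\ge1$ we have $\gamma_2(\beta_0)=\gamma_2(1)$. For $s\le1$,

$$\gamma_2(1)\ \ge\ \gamma_2(\beta_0)=\frac{6s}{4s+d}\ \ge\ \min\{\tfrac12,\gamma_4(0)\},\tag{11}$$

since the fraction is at least $1/2$ when $s\ge d/8$ and at least $\gamma_4(0)$ when $s\le d/8$. This proves the upper bounds of Theorem 1. It also shows that $\gamma_2(1)$ affects the minimum only when $s>1$ and $d>4s+4$.

## 7 Oscillation lower bounds

### 7.1 Parity mixtures

A *template* is a function $\varphi\in C_c^\infty(\mathbb R^d;\mathbb R^m)$ with $\int\varphi=0$. Put $\varphi^{x,h}=\varphi((\cdot-x)/h)$. Given templates and an open set $O\subset\mathbb T^d$, let $\mathcal X_h\subset O$ be a grid of order $h^{-d}$ points. We choose it so that the rescaled templates lie in disjoint cubes of side of order h, one cube for each point.

**Lemma 5.** *Let $l\ge2$, $0\le\beta<s$ and $\gamma_l(\beta)<1/2$, and fix templates $\varphi_1,\dots,\varphi_l$. Suppose that for every small h there is a density p, satisfying the inequalities of $\mathcal F_s$ with a margin independent of h, such that*

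$$\Big|\sum_{x\in\mathcal X_h}D^l\Phi(p)[\varphi_1^{x,h},\dots,\varphi_l^{x,h}]\Big|\ge ch^\beta.\tag{12}$$

*Then $\mathcal R_n(s)\ge c'n^{-\gamma_l(\beta)}$.*

*Proof.* The condition $\gamma_l(\beta)<1/2$ reads $2l(l-1)s+2l\beta<(l-1)d$. It implies $(l-1)s+\beta<d/2$ and $s<d/(2l)$. Take $h=n^{-l/(2ls+(l-1)d)}$, so that $nh^d\le1$. Put $\epsilon=\rho h^s$ and

$$f_\theta=p+\epsilon\sum_{x\in\mathcal X_h}\sum_{i=1}^l\theta_{x,i}\,\varphi_i^{x,h}.$$

For small fixed ρ, this lies in $\mathcal F_s$ for all signs $\theta_{x,i}$. Under the prior $\mathbb P_\pm$, the vectors $\theta_x$ are independent and uniform on the sign vectors with product $\pm1$. A monomial in $\theta_x$ of degree at most l has the same mean under both priors, except for $\theta_{x,1}\cdots\theta_{x,l}$.

*Gap.* By Taylor's formula and Lemma 3, $\mathbb E_+\Phi(f_\theta)-\mathbb E_-\Phi(f_\theta)$ equals $2\epsilon^l$ times the sum in (12), plus $O(\epsilon^{l+1})$. Since $\beta<s$, the two means of some entry of Φ differ by at least $c\epsilon^lh^\beta$.

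Changing one $\theta_x$ changes Φ by at most $C\epsilon h^{d/q}$, for any fixed $q>1$. By the Efron–Stein inequality, the standard deviation under either prior is at most $C\epsilon h^{d/q-d/2}$. This is $o(\epsilon^lh^\beta)$ for q close to one.

*Mixture.* The probability of each cube does not depend on θ. Condition on which observations fall in which cube. The cubes are then independent under both mixtures, and the observations outside them have a common law.

In a cube with κ observations, the two likelihood ratios relative to p are the prior means of a product of κ factors $1+O(\epsilon)$, each affine in $\theta_x$. Both are at least $2^{-\kappa}$, and they differ by at most $C2^\kappa\epsilon^l\,1\{\kappa\ge l\}$. The squared Hellinger distance in that cube is therefore at most $C8^\kappa\epsilon^{2l}1\{\kappa\ge l\}$.

The count κ is binomial with mean $O(nh^d)=O(1)$, so $\mathbb E\,8^\kappa1\{\kappa\ge l\}\le C(nh^d)^l$. Summing over the cubes bounds the squared Hellinger distance of the mixtures by

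$$Ch^{-d}(nh^d)^l\epsilon^{2l}=C\rho^{2l}.$$

For small ρ the total variation distance is at most $1/2$. Comparing an estimator with the midpoint of the two means then shows that it errs by $c\epsilon^lh^\beta\asymp n^{-\gamma_l(\beta)}$ with probability bounded below. □

### 7.2 Slab backgrounds and order two

For small $t\in\mathbb R^m$ take $p=\mathbf 1+b$ with $b=t\,\zeta(x_1)$. Here ζ is smooth and periodic, has mean zero, and equals one on an interval. Let O have closure inside the corresponding open slab. Since $\Lambda(e_1)=0$, we have $R=I$.

The periodic kernel of $\Lambda_t$ is smooth off the origin, and near the origin it differs from the Euclidean kernel by a smooth function. To see this, split the symbol with a cutoff supported in $|\xi|<1$ and apply Poisson summation to the outer part. We also have the resolvent identity

$$\mathbf\Lambda_p-\Lambda_t=\mathbf\Lambda_p\,(K(b)-K(t))\,\Lambda_t,$$

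whose middle factor vanishes on the slab. Consequently, when restricted on both sides to a cube of side $O(h)$ centered in O, the operator $\mathbf\Lambda_p$ differs from the Euclidean multiplier $\Lambda_t$ by $O(h^{d/2})$ in $L^2$ operator norm.

For $\varphi=v\psi$ with $v\in\mathbb R^m$ and scalar ψ, (7) now gives, uniformly in $x\in O$,

$$h^{-d}D^2\Phi(p)[\varphi^{x,h},\varphi^{x,h}]\to\int_{\mathbb R^d}\big(K''(t)[v,v]+2K'(t)[v]\,\Lambda_t(\xi)\,K'(t)[v]\big)|\widehat\psi(\xi)|^2d\xi.$$

Suppose the bracket vanishes for all small t and all $v,\xi$. Taking $\xi=e_1$ gives $K''=0$ near zero, so K is linear by analyticity. Taking $t=0$ then gives (1).

At order 2 the bracket is therefore nonzero for some small t and some $v,\xi$. It is continuous, even and homogeneous of degree zero in ξ. The limit is thus nonzero when ψ is the derivative along ξ of a bump modulated at high frequency in that direction. This proves (12) with $l=2$, $\beta=0$ and $\varphi_1=\varphi_2=\varphi$.

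For a degenerate law the same argument gives

$$h^{-d}D^l\Phi(p)[\varphi_1^{x,h},\dots,\varphi_l^{x,h}]\to\sum_{\pi\in\mathfrak S_l}\int_{\mathbb R^d}K(\varphi_{\pi1})\Lambda_tK(\varphi_{\pi2})\cdots\Lambda_tK(\varphi_{\pi l}).\tag{13}$$

### 7.3 Path kernels and orders three and four

Fix a degenerate law and a vector t. Let H be the Euclidean kernel of $\Lambda_t$ off the origin. It is smooth, even, $\mathcal A_t$-valued and homogeneous of degree $-d$.

The values of H span $\mathcal A_t$. Indeed, a linear functional that annihilates them turns $\Lambda_t$ into a bounded symbol whose kernel is supported at the origin. Such a symbol is constant, and this one vanishes at $e_1$. For fixed $z,z'\ne0$, the values of $\partial_zH$ also span $\mathcal A_t$, and so do those of $\partial_z\partial_{z'}H$. This follows by integrating from infinity along lines that miss the origin.

Let $H^\sharp$ be either H or the periodic kernel. For $r\in\{3,4\}$ and $u_1,\dots,u_r\in\mathbb R^m$, put $\omega(A_1,\dots,A_{r-1})=K(u_1)A_1\cdots A_{r-1}K(u_r)$. At distinct points define

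$$\mathcal K_r(y_1,\dots,y_r)=\sum_{\pi\in\mathfrak S_r}\operatorname{sgn}(\pi)\,\omega\big(H^\sharp(y_{\pi1}-y_{\pi2}),\dots,H^\sharp(y_{\pi(r-1)}-y_{\pi r})\big).$$

Let $\psi_i$ be scalar functions with disjoint supports. By alternation, $\int\mathcal K_r\prod_i\psi_i(y_i)$ equals the right side of (13) for $\varphi_i=u_i\psi_i$ in the Euclidean case. In the periodic case with $t=0$ it equals $D^r\Phi(\mathbf 1)[u_1\psi_1,\dots,u_r\psi_r]$.

**Lemma 6.** *As $\tau\downarrow0$, the function $\tau^{d-1}\mathcal K_r(x,x+\tau z,y_3,\dots,y_r)$ converges to a continuous limit $\mathcal Y_r(x,z;y_3,\dots,y_r)$. The convergence is locally uniform for $z\ne0$ and distinct $x,y_3,\dots,y_r$. With $\alpha(A,A')=\omega(A,A')-\omega(A',A)$,*

$$\mathcal Y_3(x,z;y)=\alpha\big(H(z),\partial_zH^\sharp(x-y)\big).\tag{14}$$

*If (2) is always symmetric at this t, then*

$$\lim_{\tau\downarrow0}\tau^{d-1}\mathcal Y_4(x,z;y,y+\tau z')=2\,\omega\big(H(z),\partial_z\partial_{z'}H^\sharp(x-y),H(z')\big).\tag{15}$$

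*Proof.* Regard each permutation as a path through the points. Paths in which 1 and 2 are not adjacent stay bounded, and $d\ge2$, so they do not contribute. Pair each remaining path with the one obtained by exchanging the labels 1 and 2. The two have opposite signs and share the argument $H^\sharp(\tau z)=\tau^{-d}H(z)+O(1)$. A first-order expansion of the other arguments gives the limit.

Write $H_{ij}=H^\sharp(y_i-y_j)$. For $r=3$ the contributing paths sum to $\alpha(H_{12},H_{23}-H_{13})$, which gives (14).

For $r=4$, the terms of $\mathcal Y_4$ in which 3 and 4 are not adjacent stay bounded as $y_4\to y_3$. The other terms come from 1234, 2134, 1243, 2143 and their reversals. Reversal of four letters is an even permutation. Also ω is symmetric, because the symmetry of (2) allows adjacent arguments to be exchanged. These eight paths therefore sum to

$$2\,\omega(H_{12},\,H_{23}-H_{13}-H_{24}+H_{14},\,H_{34}),$$

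which gives (15). □

At order 3, the asymmetry of (2) is a nonzero polynomial in t, so it occurs at arbitrarily small t. At order 4 take $t=0$. For suitable $u_i$, the spanning properties show that (14) or (15) is not identically zero when $H^\sharp=H$. Hence $\mathcal K_k(y_1,\dots,y_k)\ne0$ at some configuration.

Let $\psi_i$ be a fine mollification of $\delta_{y_i}-\delta_{y_i'}$, where the points $y_i'$ are far from each other and from all $y_j$. Every path through a far point contains a long edge, and H decays. So (13) is nonzero for the templates $u_i\psi_i$. This proves (12) with $l=k$ and $\beta=0$.

For every finite order, Lemma 5 now gives $\mathcal R_n(s)\ge cn^{-\gamma_k(0)}$ whenever $\gamma_k(0)<1/2$.

### 7.4 The third exponent

Let $k\in\{3,4\}$. By (11) we may assume $s>1$ and $\gamma_2(1)<1/2$. Use $t=0$ and the periodic kernel. If (2) fails to be symmetric at $t=0$, put $r=3$. Otherwise put $r=4$. In that case some product (3) is nonzero, since otherwise (2) would not depend on t and the order would be ∞.

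Fix $x_0\in\mathbb T^d$. We claim that there are vectors $u_i$, a vector $z\ne0$, and smooth mean-zero functions $\psi_3,\dots,\psi_r$ with disjoint supports avoiding $x_0$, such that

$$\mathcal Y(x,z)=\int\mathcal Y_r(x,z;y_3,\dots,y_r)\prod_{i\ge3}\psi_i(y_i)\,dy_i$$

is nonzero at $(x_0,z)$.

For $r=3$, the spanning properties and the smoothness of $H^\sharp-H$ show that (14) is unbounded as y approaches $x_0$ along a suitable ray. It is therefore not constant in y, which proves the claim.

For $r=4$, the same reasoning gives y near $x_0$ at which (15) is nonzero. Fix two further points $y_3',y_4'$, and integrate $\mathcal Y_4$ against $(\delta_y-\delta_{y_3'})\otimes(\delta_{y+\tau z'}-\delta_{y_4'})$. As $\tau\downarrow0$, one of the four terms is unbounded and the other three stay bounded. Fix a small τ and mollify.

The function $\mathcal Y$ is homogeneous of degree $1-d$ in z, so it decays at infinity. As in Section 7.3, choose mean-zero $\psi_1,\psi_2\in C_c^\infty(\mathbb R^d)$ with disjoint supports such that

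$$Y(x)=\iint\mathcal Y(x,y'-y)\,\psi_1(y)\psi_2(y')\,dy\,dy'$$

is nonzero at $x_0$. Put $\varphi_i=u_i\psi_i$ for $i=1,2$. By Lemma 6, uniformly on a small neighborhood O of $x_0$,

$$D^r\Phi(\mathbf 1)[\varphi_1^{x,h},\varphi_2^{x,h},u_3\psi_3,\dots,u_r\psi_r]=h^{d+1}(Y(x)+o(1)).$$

Since Y is continuous, the sum over $\mathcal X_h$ has norm at least $ch$. This sum is the coefficient of $t_3\cdots t_r$ in the polynomial

$$(t_3,\dots,t_r)\mapsto\sum_{x\in\mathcal X_h}D^2\Phi\Big(\mathbf 1+\sum_{i\ge3}t_iu_i\psi_i\Big)[\varphi_1^{x,h},\varphi_2^{x,h}],$$

whose degree is at most m. By equivalence of norms on such polynomials, its supremum over a fixed small box is at least $c'h$. This is (12) with $l=2$ and $\beta=1$. Lemma 5 gives $\mathcal R_n(s)\ge cn^{-\gamma_2(1)}$.

**Parametric bound.** At finite order, Sections 7.2 and 7.3 give a nonzero derivative in admissible directions, so Φ is not constant on $\mathcal F_s$. Whenever Φ is not constant, join two densities with different values by a segment, and cut it into $\lceil\sqrt n\,\rceil$ equal pieces. The endpoints of some piece have values at least $cn^{-1/2}$ apart. Their product laws have bounded chi-square divergence, because all densities are bounded below. The two-point bound gives $\mathcal R_n(s)\ge cn^{-1/2}$. This completes the proof of Theorem 1.

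# Part II. Laws of orders three and four

## 8 Restrictions and a realization scheme

**Restrictions.** Chains of length greater than m vanish, so order $k\in\{3,4\}$ requires $m\ge k$.

If $N=1$, then $G(\xi)=ww^\top$, where $w=w(\xi)$ ranges over the unit sphere. Condition (1) then says that $K(u)w=\pm K(u)w(e_1)$ for every unit w. The sphere is connected and contains $-w(e_1)$, so $K(u)=0$. A degenerate law with one potential is therefore constant. This proves Theorem 2(a).

**Realization.** Put $q_1(\xi)=|\xi|^2$ and $q_2(\xi)=|\xi|^2+\xi_2^2$. Let

$$Y(\xi)=\frac{Y_1(\xi)}{q_1(\xi)}+\frac{Y_2(\xi)}{q_2(\xi)},\qquad Z(\xi)=Y(\xi)-Y(e_1),$$

where $Y_1,Y_2$ are operators on a finite-dimensional Euclidean space $\mathcal H$ whose entries are quadratic forms in ξ. We build a law whose chains reproduce the products of the $Z(\xi)$.

Let $E_u$ be exterior multiplication by u on $\bigwedge\mathbb R^m$. On the sum of two copies of $\bigwedge\mathbb R^m\otimes\mathcal H$ define the symmetric operators

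$$\kappa(u)=\begin{pmatrix}0&E_u\otimes I\\E_u^\top\otimes I&0\end{pmatrix},\qquad M(\xi)=\begin{pmatrix}0&I\otimes Y(\xi)^\top\\I\otimes Y(\xi)&0\end{pmatrix}.$$

Write $M=M^{(1)}+M^{(2)}$ according to the two denominators.

At the uniform density, take two groups of uncoupled potentials, where group i has the conductivity whose quadratic form is $q_i$. In the coordinates of Section 2, $G(\xi)=I\otimes ww^\top$ on group i. Here $w=T_i\xi/|T_i\xi|$, and $T_i$ is the positive square root of the matrix of $q_i$. We can write $M^{(i)}(\xi)=\sum_{a,c}M_{ac}w_aw_c$ with symmetric operators $M_{ac}=M_{ca}$.

For large $c_0$, the block matrix $(c_0\delta_{ac}I-M_{ac})_{a,c}$ is positive definite. It therefore equals $(\iota_a^\top\iota_c)_{a,c}$ for injective maps $\iota_a$ into some $\mathbb R^{N_i}$. Give group i exactly $N_i$ potentials, and map v to $\sum_a\iota_av\otimes e_a$. Stacking the two groups gives an injective map ι with $\iota^\top G(\xi)\iota=2c_0I-M(\xi)$. Hence

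$$\iota^\top\Lambda(\xi)\iota=M(\xi)-M(e_1).$$

For small $\varepsilon>0$ define

$$K(u)=\varepsilon\,\iota\,\kappa(u)\,\iota^\top,\qquad L(\mathbf 1+u)=I+K(u)[I-G_1K(u)]^{-1}.$$

This law is rational, symmetric and positive definite near Ω, and $W(L(\mathbf 1+u))=K(u)$.

The chain $K(u_1)\Lambda(\xi^1)\cdots\Lambda(\xi^{r-1})K(u_r)$ equals $\varepsilon^r\iota X\iota^\top$, where X is block off-diagonal. Its upper block is

$$E_{u_1}\cdots E_{u_r}\otimes Z(\xi^1)\cdots Z(\xi^{r-1}),\tag{16}$$

and its lower block is the same product with every factor transposed. Since $E_u^2=0$, the law is degenerate. Since ι is injective, linear relations among chains can be read from these blocks.

## 9 Instance A: three species

Take $m=3$, $\mathcal H=\mathbb R^3$ and

$$Y(\xi)=\begin{pmatrix}0&\lambda_1(\xi)&0\\0&0&\lambda_2(\xi)\\0&0&0\end{pmatrix},\qquad \lambda_1(\xi)=\frac{\xi_1\xi_2}{|\xi|^2},\quad\lambda_2(\xi)=\frac{\xi_2^2}{|\xi|^2}.$$

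Then $Z=Y$, and the only nonzero entry of $Z(\xi)Z(\eta)$ is $\lambda_1(\xi)\lambda_2(\eta)$. This is not symmetric in $(\xi,\eta)$, so by (16) the law has order 3.

Formula (5) is explicit here. With $b=f-\mathbf 1$ and a fixed matrix $X_0\ne0$,

$$\Phi(f)=K\Big(\int b\Big)+X_0\int\det(\lambda_1b,\ b,\ \lambda_2b).$$

For $d=2$ and $b=\Delta v$, the integrand is $\det(\partial_{12}v,\partial_{11}v,\partial_{22}v)$. Up to sign, this is the polynomial of Ball, Currie and Olver [1] that is affine along rank-one directions without being a null Lagrangian.

## 10 Instance B: four species

Take $m=4$, $\mathcal H=\bigwedge\mathbb R^3\otimes\bigwedge\mathbb R^3$ and $Y(\xi)=E_{\nu(\xi)}\otimes E_{\nu(\xi)}$, where

$$\nu(\xi)=\frac{(\xi_1,\xi_2,\xi_3)}{|\xi|}\quad(d\ge3),\qquad \nu(\xi)=\frac{(\xi_1^2,\ \xi_1\xi_2,\ \xi_2^2)}{\sqrt{q_1(\xi)q_2(\xi)}}\quad(d=2).$$

For $d\ge3$ this has the form required in Section 8. For $d=2$, every quartic monomial is divisible by $\xi_1^2=2q_1-q_2$ or by $\xi_2^2=q_2-q_1$, so it has that form as well.

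The operators $Y(\xi)$ commute and have square zero. Hence the $Z(\xi)$ commute, and

$$Z(\xi)^2Z(\eta)=-2\,Y(e_1)Y(\xi)Y(\eta)=Z(\xi)Z(\eta)^2.\tag{17}$$

By (16), the upper block corresponding to (2) is

$$\varepsilon^3E_{u_1}E_{u_2}E_{u_3}\otimes Z(\xi)Z(\eta)+\varepsilon^4E_{u_1}E_tE_{u_2}E_{u_3}\otimes\big(Z(\xi)^2Z(\eta)-Z(\xi)Z(\eta)^2\big).$$

The first term is symmetric in $(\xi,\eta)$, and the second vanishes by (17). The same holds for the lower block. So (2) is symmetric for every t.

The product in (17) is nonzero whenever $\nu(e_1),\nu(\xi),\nu(\eta)$ are linearly independent, and such directions exist for both definitions of ν. Taking $u_1,\dots,u_4$ to be a basis of $\mathbb R^4$ in (16) gives a nonzero product (3). The law has order 4, which completes the proof of Theorem 2.

We have not tried to minimize the number of potentials in either instance.
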